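\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\DeclareMathOperator{\Max}{Max}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Fractal Pareto fronts in polynomial optimal control]{Fractal Pareto fronts and degenerate Pontryagin weights in polynomial multiobjective optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Pareto fronts of optimal control problems with polynomial data, a finite-dimensional state, a fixed horizon and controls in a cube. With one terminal equality constraint, a single problem depending on a real parameter has every non-empty compact subset of the unit ball of $\R^l$ as its set of attainable values. Without terminal or state constraints, the front of every self-affine set generated by positive diagonal contractions occurs, for the dynamics $x'=u$ and with continuous optimal controls. We deduce that the weights of the Pontryagin principle need be neither unique nor positive almost everywhere on the front. In one problem with two criteria and a free endpoint, the front is the graph of a strictly decreasing singular function, almost every Pareto value is improper, and every Pareto optimal solution satisfies the principle with all non-negative weights. In another, the front is a Lipschitz curve and the weight of the first criterion must vanish at all its levels outside a set of prescribed small measure.
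\end{abstract}
\maketitle

\noindent
{\bf Mathematics Subject Classification 2020}: 49K15, 90C29, 28A80, 93B03.

\section{Introduction}
This paper is about the Pareto fronts of multiobjective optimal control problems in continuous time, and about the weights that the Pontryagin principle attaches to the criteria. We work with very regular data: all the functions are polynomials, the state is finite-dimensional, the horizon is fixed, the controls lie in a cube and there are no state constraints.

Hayek and Yilmaz \cite{HY}, building on Blot and Yilmaz \cite{BY}, prove a Pontryagin principle for Pareto optimal solutions with piecewise continuous controls. It provides non-negative weights $\theta_i$, whereas their sufficient conditions of Pareto optimality require positive ones. They close this gap with conditions of linear independence, under which the weights are positive and unique up to a factor \cite[Corollaries 4.7 and 4.13]{HY}.

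One may hope that, for regular data, positivity and uniqueness can fail only on a negligible part of the front. This is the picture suggested by the static theory of Smale \cite{Sm}. For two polynomial criteria on a compact semialgebraic set, the front is a finite union of points and analytic arcs, and the rate of trade-off is finite and non-zero outside a finite set. For two concave criteria on a convex set, it can be zero or infinite only at the ends of the front. We show that nothing of this kind holds in polynomial optimal control.
\begin{itemize}
\item With one terminal equality constraint, the front of any non-empty compact subset of the unit ball of $\R^l$ occurs in one fixed problem, for a suitable value of a real parameter (Theorem \ref{thU}).
\item With a free endpoint and bounded trajectories, not every front occurs (Proposition \ref{prB}). But the front of every self-affine set generated by positive diagonal contractions does (Theorem \ref{thF}). This is our main result.
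\item With two criteria and a free endpoint, the front can be a singular curve on which the weights are nowhere unique (Theorem \ref{thS}). It can also be a Lipschitz curve on which a weight must vanish at most levels of the first criterion (Theorem \ref{thZ}).
\end{itemize}

Non-convex and disconnected fronts are familiar in numerical work, see Kumar and Vladimirsky \cite{KV} and Kaya and Maurer \cite{KM}. Since Fuller \cite{Fu} it is known that polynomial problems can have optimal controls with infinitely many switchings. {\L}ojasiewicz and Sussmann \cite{LS} found reachable sets and value functions which are not subanalytic, and Zelikin, Lokutsievskiy and Hildebrand \cite{ZLH} found optimal syntheses with a chaotic and fractal structure. The Morse--Sard theorem fails on Hilbert spaces by an example of Kupka \cite{Ku}, and it does so even for polynomials, see Bates and Moreira \cite{BM} and Lerario, Rizzi and Tiberio \cite{LRT}. Universal polynomial differential equations, whose solutions approximate any continuous function, are due to Rubel \cite{Ru} and to Bournez and Pouly \cite{BP}. To our knowledge, these works give neither the exact realization of a prescribed front, nor a degeneracy of the multipliers of globally optimal solutions on a part of the front of positive measure.

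Our proofs use three known ideas. As in Kupka's example, a sequence of discrete choices produces the digits of a critical value. As in the Zeno computations of Asarin and Maler \cite{AM}, infinitely many steps are fitted into a finite time. The main difficulty is that, with a free endpoint, the controller may deviate from the prescribed steps. A smooth penalty charges a deviation at the second order, while the gain is of the first order. We cancel this gain by including the adjoint variables in the state and penalizing their equations too. This is the principle of the exact augmented Lagrangians of Di Pillo and Grippo \cite{DG}, and it is close to the adjoint error correction of Pierce and Giles \cite{PG}. Here it has to work globally, and uniformly over a continuum of solutions.

The paper is organized as follows. Section 2 fixes the notation and Section 3 presents the problems. The results on the fronts are stated in Section 4 and those on the weights in Section 5. They are proved in Sections 6 and 7 respectively.

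\section{Definitions and assumptions}
We write $\N=\{0,1,2,\dots\}$ and we denote by $|\cdot|$ the Euclidean norm. The length of a subset of $\R^2$ is its one-dimensional Hausdorff measure. As in \cite{HY}, $NPC^0([0,1],U)$ is the set of the piecewise continuous functions with values in $U$ which are right continuous on $[0,1[$ and left continuous at $1$. The space $PC^1([0,1],\R^n)$ consists of the continuous and piecewise continuously differentiable functions, and their derivatives are normalized in the same way.

For $\eta,\eta'\in\R^l$, the inequalities $\eta\le\eta'$ and $\eta<\eta'$ are understood in every coordinate. The front of a set $K\subset\R^l$ is
$$\Max K:=\{\eta\in K:\ \text{if } \eta'\in K \text{ and } \eta'\ge\eta, \text{ then } \eta'=\eta\}.$$
We shall use the following immediate fact:
\begin{equation}\label{sand}
K\subset\mathcal A\subset K-\R^l_+\quad\Longrightarrow\quad \Max\mathcal A=\Max K.
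\end{equation}

We consider the following condition on a non-empty compact set $K\subset\R^l$.
\begin{itemize}
\item[\bf (SA)] There are $N\ge2$ mappings $\Gamma_j:\R^l\to\R^l$ of the form
$$\Gamma_j(\eta)_i=q_{ij}+\rho_{ij}(\eta_i-q_{ij}),\qquad q_{ij}\in\R,\quad 0<\rho_{ij}<1,$$
such that $K=\bigcup_{j=1}^N\Gamma_j(K)$.
\end{itemize}
By \cite{Hu}, any such mappings determine a unique $K$. Moreover $K=\kappa(\Sigma)$, where $\Sigma:=\{1,\dots,N\}^{\N}$ and $\kappa(b):=\lim_k\Gamma_{b_0}\circ\dots\circ\Gamma_{b_k}(0)$, that is
\begin{equation}\label{kappa}
\kappa_i(b)=\sum_{k\ge0}\rho_{ib_0}\cdots\rho_{ib_{k-1}}(1-\rho_{ib_k})\,q_{ib_k}.
\end{equation}

\section{The multiobjective optimal control problems}
Let $U=[-1,1]^{n'}$, and let $f$, $f_i^0$, $g_i^0$ ($1\le i\le l$) and $h$ be polynomial mappings, where $f$ takes its values in $\R^n$ and the others in $\R$. We set
$$J_i(x,u):=g_i^0(x(1))+\int_0^1f_i^0(t,x(t),u(t))\,dt,\qquad J:=(J_1,\dots,J_l),$$
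and we consider the Bolza problem
\[
(\mathcal B)\left\{
\begin{array}{cl}
{\rm Maximize}&(J_1(x,u),\dots,J_l(x,u))\\
{\rm subject\;to}&x\in PC^1([0,1],\R^n),\ u\in NPC^0([0,1],U)\\
&x'(t)=f(t,x(t),u(t)),\ x(0)=0\\
&h(x(1))=0.
\end{array}\right.
\]
The endpoint is free when $h=0$. When moreover $n'=n$ and $f(t,x,u)=u$, the problem is denoted by $(\mathcal B_0)$. These problems satisfy all the smoothness assumptions of the necessary conditions of \cite{HY}.

\begin{definition}
The attainable set $\mathcal A$ is the set of the values of $J$ at the admissible processes. The Pareto front is $\Max\mathcal A$, and its points are the Pareto values. An admissible process is a Pareto optimal solution when its value is a Pareto value.
\end{definition}

\begin{definition}
A vector $\theta\in\R^l_+\setminus\{0\}$ is a Pontryagin weight of an admissible process $(x,u)$ of $(\mathcal B_0)$ when there exists $p\in PC^1([0,1],\R^n)$ which satisfies the following conditions, where $H_B(t,x,u,p,\theta):=\sum_i\theta_if_i^0(t,x,u)+p\cdot u$.
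\begin{itemize}
\item[(TC)] $p(1)=\sum_i\theta_i\nabla g_i^0(x(1))$.
\item[(AE)] $p'(t)=-\nabla_xH_B(t,x(t),u(t),p(t),\theta)$ for all $t\in[0,1]$.
\item[(MP)] $u(t)$ maximizes $H_B(t,x(t),\cdot,p(t),\theta)$ over $U$ for all $t\in[0,1]$.
\end{itemize}
\end{definition}
By \cite[Theorem 4.9]{HY}, every Pareto optimal solution of $(\mathcal B_0)$ has at least one Pontryagin weight.

\begin{definition}[Geoffrion \cite{Ge}]
When $l=2$, a Pareto value $\eta$ is proper when there exists $C>0$ such that, for all $\eta'\in\mathcal A$ and $i\ne j$, the inequality $\eta'_i>\eta_i$ implies $\eta'_i-\eta_i\le C(\eta_j-\eta'_j)$.
\end{definition}

\section{The Pareto fronts of polynomial problems}
In this section the integers $l\ge1$ and $r\ge0$ are arbitrary.

\subsection{Problems with a terminal constraint}
\begin{theorem}\label{thU}
There exists a family of problems $(\mathcal B)$, indexed by $\alpha\in\R$, with the following properties.
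\begin{itemize}
\item[(i)] The state has dimension $2l+8$ and the criteria are linear functions of $x(1)$. Only $h$ depends on $\alpha$, and it is a polynomial of degree two in $(x,\alpha)$.
\item[(ii)] For every non-empty compact subset $K$ of the closed unit ball of $\R^l$, there exists $\alpha$ such that $\mathcal A=K$. Each point of $K$ is attained with a control of class $C^r$.
\end{itemize}
\end{theorem}
In this family the differential of $h$ never vanishes, so the qualification $(QC_1)$ of \cite{HY} holds. However, every admissible process minimizes $h(x(1))$ and is therefore abnormal. To learn something about the weights, we must do without the constraint.

\subsection{Problems with a free endpoint}
\begin{proposition}\label{prB}
There exists a strictly decreasing Lipschitz function on $[0,1]$ whose graph is not the Pareto front of any problem $(\mathcal B)$ with a free endpoint in which the trajectories of all the controls exist on $[0,1]$ and are uniformly bounded.
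\end{proposition}

\begin{theorem}\label{thF}
Let $K\subset\R^l$ satisfy (SA). There exist a problem $(\mathcal B_0)$ with $n=4l+4$, in which each $f_i^0$ is concave in $u$ for $t\in[0,1]$, and a set $\mathcal E$ of admissible processes with controls of class $C^r$, such that the following assertions hold.
\begin{itemize}
\item[(i)] $J(\mathcal E)=K$.
\item[(ii)] For every admissible process $(x,u)\notin\mathcal E$, there exists $\eta\in K$ such that $J(x,u)<\eta$.
\item[(iii)] Every $\theta\in\R^l_+\setminus\{0\}$ is a Pontryagin weight of every process in $\mathcal E$.
\end{itemize}
In particular the Pareto front is $\Max K$, and all the Pareto optimal solutions belong to $\mathcal E$.
\end{theorem}

\begin{remark}
The upper bounds on $\mathcal A$ in the two theorems are proved for all Lipschitz trajectories. Hence the fronts are the same with measurable controls, with piecewise continuous controls and with controls of class $C^r$.
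\end{remark}

\section{The Pontryagin weights along the front}
Our first statement concerns the uniqueness of the weights.
\begin{theorem}\label{thS}
There exists a problem $(\mathcal B_0)$ with $l=2$ and $n=12$ such that the following assertions hold.
\begin{itemize}
\item[(i)] The Pareto front is the graph of a continuous and strictly decreasing function $V$ on $[0,1]$ such that $V'=0$ almost everywhere.
\item[(ii)] The proper Pareto values form a set of length zero.
\item[(iii)] Every $\theta\in\R^2_+\setminus\{0\}$ is a Pontryagin weight of every Pareto optimal solution.
\end{itemize}
\end{theorem}
Here $V(a)$ is the maximum of $J_2$ under the constraint $J_1\ge a$. Every tightening of this constraint is costly, and yet its marginal cost is zero almost everywhere. So the envelope theorem has no general integral form, even for polynomial data.

Our second statement concerns the positivity of the weights.
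\begin{theorem}\label{thZ}
For every $\delta\in\,]0,1/4[$, there exists a problem $(\mathcal B_0)$ with $l=2$ and $n=13$ such that the following assertions hold.
\begin{itemize}
\item[(i)] The Pareto front is the graph of a Lipschitz and strictly decreasing function $V$ on $[0,1+\delta]$.
\item[(ii)] There exists a compact set $G\subset[0,1]$ of measure at least $1-4\delta$ such that, for every Pareto optimal solution with $J_1(x,u)\in G$, all the Pontryagin weights satisfy $\theta_1=0$.
\end{itemize}
\end{theorem}

\begin{remark}
These problems are built for the purpose, and their degrees are large. We do not claim that their properties persist under perturbations of the data.
\end{remark}

\section{Proof of the results on the Pareto fronts}
We fix an even integer $m\ge r+2$. A dot denotes the derivative with respect to a variable $s\in[0,+\infty[$, and the interval $I_k:=[k,k+1[$ is called the stage $k$. We say that a family of functions of $s$ is \emph{regular} when they are of class $C^{m-1}$ and their derivatives of orders $0,\dots,m-1$ are uniformly bounded.

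\subsection{A logarithmic time}
\begin{lemma}\label{lemT}
Let $\nu,\varepsilon>0$. To a Lipschitz function $x:[0,1]\to\R^n$ with $x(0)=0$ and $x'=u$, we associate the locally Lipschitz function $z$ defined by
\begin{equation}\label{chg}
x(t)=\varepsilon\,t^m z(s),\qquad t=e^{-\nu s}.
\end{equation}
\begin{itemize}
\item[(i)] We have $z(0)=x(1)/\varepsilon$, and $e^{-(m-1)\nu s}z(s)$ is bounded.
\item[(ii)] If $L$ is a polynomial and $D>m\deg L$ is an integer, then
$$\tilde L(t,x,u):=\frac{t^{D-1}}{\nu}\,L\Big(\frac{x}{\varepsilon t^m},\frac{\nu(mx-tu)}{\varepsilon t^m}\Big)$$
is a polynomial, and $\int_0^\infty e^{-\nu Ds}L(z,\dot z)\,ds=\int_0^1\tilde L(t,x,u)\,dt$. Both integrals converge absolutely.
\item[(iii)] Let $\nu$ and a regular family be given. If $\varepsilon$ is small enough, every $z$ of the family is associated with a function $x$ whose derivative is of class $C^r$ on $[0,1]$ and takes its values in $[-1,1]^n$.
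\end{itemize}
\end{lemma}
\begin{proof}
Assertion (i) follows from $|x(t)|\le Ct$. Assertion (ii) follows from $\dot z=\nu(mx-tu)/(\varepsilon t^m)$ and $ds=-dt/(\nu t)$. For (iii), define $x$ by (\ref{chg}) and $x(0)=0$. For $j\le m-1$ and $t>0$, the derivative $x^{(j)}(t)$ is $\varepsilon t^{m-j}$ times a fixed linear combination of the derivatives of $z$ of orders at most $j$. It is thus $O(\varepsilon t)$, uniformly over the family.
\end{proof}

\subsection{A clock and a sequence of digits}
Let $N\ge2$. The clock is $c^*(s):=(\sin\pi s,\cos\pi s)$. It solves $\dot c=\Omega c$, where $\Omega$ is the skew-symmetric mapping $(c_1,c_2)\mapsto\pi(c_2,-c_1)$. For $c\in\R^2$ and $y\in\R$ we set
$$\sigma:=c_1^m,\qquad R:=\prod_{j=1}^N(y-j\sigma),\qquad\Delta_j:=\sigma^N(y-j\sigma),\qquad\beta:=\gamma\sigma^{4N}.$$
Here $\gamma>0$ is chosen so that $\int_0^1\beta(c^*(s))\,ds=1$. We write $\beta':=\partial\beta/\partial c_1=4Nm\beta/c_1$, $\sigma^*(s):=\sigma(c^*(s))$ and $\beta^*(s):=\beta(c^*(s))$.

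Let $\chi_j$ be the polynomial of degree at most $2N-1$ such that $\chi_j(k)=\delta_{jk}$ (the Kronecker symbol) and $\chi_j'(k)=0$ for $k=1,\dots,N$. Then
$$Y_j:=\beta\,\chi_j(y/\sigma),\qquad Z_j:=4Nm\,Y_j/c_1$$
are polynomials in $(c,y)$ of degree at most $4Nm$. We have $\chi_j(\tau)-\delta_{jk}=(\tau-k)^2\chi_{jk}(\tau)$ with $\deg\chi_{jk}\le2N-3$. Hence $Y_j-\delta_{jk}\beta=\gamma\Delta_k^2\,\sigma^{2N-2}\chi_{jk}(y/\sigma)$, and $\sigma^{2N-2}\chi_{jk}(y/\sigma)$ is a polynomial divisible by $c_1$. Therefore
\begin{equation}\label{herm}
Y_j-\delta_{jk}\beta\ \text{ and }\ Z_j-\delta_{jk}\beta'\ \text{ are polynomial multiples of }\Delta_k^2.
\end{equation}

For $b\in\Sigma=\{1,\dots,N\}^\N$, we set $b(s):=b_k$ on $I_k$ and $y^b(s):=b(s)\sigma^*(s)$. Since $\sigma^*>0$ in the interior of each stage, the continuous solutions of $R(c^*,y)=0$ are exactly the functions $y^b$. By (\ref{herm}),
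\begin{equation}\label{exact}
Y_j(c^*,y^b)=\delta_{j\,b(s)}\,\beta^*,\qquad Z_j(c^*,y^b)=\delta_{j\,b(s)}\,\beta'(c^*).
\end{equation}
Finally, fix an integer $m'\ge m$. The products of $\sin^{m'}\pi s$ with uniformly bounded functions which are constant on each stage form a regular family. This applies to $y^b$ and to the functions in (\ref{exact}).

\subsection{Proof of Theorem \ref{thU}}
Let $N=2^{l+1}+1$, and let $q_1,\dots,q_{N-1}$ be the vertices of the cube $\mathcal Q:=[-4,4]^{l+1}$. We use the variable
$$z=(c,y,v,\eta,\zeta,\omega_1,\omega_2)\in\R^{2l+7},$$
where $\eta\in\R^l$, $\zeta=(\zeta',\zeta'')\in\R^l\times\R$, and $v,\omega_1,\omega_2$ are real. We consider the system
\begin{equation}\label{sysU}
\left.
\begin{array}{l}
\dot c=\Omega c,\qquad R=0,\qquad\dot\eta=0,\qquad|\eta|^2+\omega_1^2=1,\\[1mm]
\dot v=\log(2N)\sum_{j\le N}Y_j\,(v-j),\qquad\dot\zeta=\log2\sum_{j<N}Y_j\,(q_j-\zeta),\\[1mm]
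Y_N\,(|\eta-\zeta'|^2-\zeta'')=\omega_2^2,
\end{array}\right\}
\end{equation}
with the conditions
\begin{equation}\label{iniU}
c(0)=c^*(0),\qquad\zeta(0)=0,\qquad v(0)=\alpha.
\end{equation}
Let $L(z,\dot z)$ be the sum of the squared norms of the differences between the two sides in (\ref{sysU}). Let $\tilde L$ be given by Lemma \ref{lemT}, with $\nu=1/m$ and with $\varepsilon$ to be fixed below. The state is $(x,\hat x)\in\R^{2l+7}\times\R$ and the dynamics are $x'=u$, $\hat x'=\tilde L(t,x,u)$. The vector of the criteria is $\eta(0)$, and the terminal constraint is
$$\hat x(1)+|c(0)-c^*(0)|^2+|\zeta(0)|^2+(v(0)-\alpha)^2=0.$$
Since $z(0)=x(1)/\varepsilon$, assertion (i) holds. The constraint is satisfied if and only if $z$ satisfies (\ref{iniU}) and solves (\ref{sysU}) almost everywhere.

Consider an admissible process. Then $c=c^*$, $y=y^b$ for some $b\in\Sigma$, and $\eta$ is a constant point of the closed unit ball $\mathbb B$. With $\rho:=1/(2N)$, (\ref{exact}) gives $v(k)=(1-\rho)b_k+\rho\,v(k+1)$. By Lemma \ref{lemT}(i) we have $|v(k)|\le Ce^k$, so $\rho^kv(k)\to0$ and
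\begin{equation}\label{code}
\alpha=(1-\rho)\sum_{k\ge0}\rho^kb_k.
\end{equation}
If two sequences first differ at the index $k$, the corresponding right-hand sides differ by at least $\rho^k(1-N\rho)>0$. Thus $\alpha$ determines $b$.

If $b_k<N$, then $\zeta(k+1)=\frac12(\zeta(k)+q_{b_k})$. If $b_k=N$, then $\zeta$ is constant on $I_k$, and the last equation of (\ref{sysU}) shows that $\eta$ lies outside
$$O_k:=\{\eta'\in\R^l:|\eta'-\zeta'(k)|^2<\zeta''(k)\}.$$
The function $\zeta$ depends only on $b$ and stays in $\mathcal Q$. We have shown that $\eta$ belongs to
$$K_b:=\mathbb B\setminus\bigcup\{O_k:b_k=N\}.$$

Conversely, let $b\in\Sigma$ and $\eta\in K_b$, and define $\alpha$ by (\ref{code}). Take $c=c^*$, $y=y^b$ and $\omega_1=(1-|\eta|^2)^{1/2}$, and let $v$ and $\zeta$ solve their equations with (\ref{iniU}). Then $v(k)\in[1,N]$ for all $k$ and $v$ is monotone on each stage, so $v$ stays in $[1,N]$. Take
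$$\omega_2=\gamma^{1/2}(\sigma^*)^{2N}\big(|\eta-\zeta'(k)|^2-\zeta''(k)\big)^{1/2}$$
on the stages with $b_k=N$, and $\omega_2=0$ on the others. This gives a solution of (\ref{sysU}). As $b$ and $\eta$ vary, these solutions form a regular family. We fix $\varepsilon$ for this family by Lemma \ref{lemT}(iii). Then $\mathcal A=K_b$ for the parameter (\ref{code}), and each value is attained with a control of class $C^r$.

It remains to choose $b$ such that $K_b=K$. If $K=\mathbb B$, take all the digits equal to $1$. Otherwise, cover $\mathbb B\setminus K$ by a sequence of open balls $B(\eta^i,r_i)$ with $\eta^i\in\mathbb B\setminus K$ and $2r_i=\dist(\eta^i,K)\le2$. The point $(\eta^i,9r_i^2/4)$ belongs to $\mathcal Q$, and when $\zeta(k)$ is close enough to it we have
$$B(\eta^i,r_i)\subset O_k\subset B(\eta^i,2r_i).$$
The compositions of $j$ mappings $\zeta\mapsto\frac12(\zeta+q)$, where $q$ runs over the vertices, send $\mathcal Q$ onto its dyadic subcubes of generation $j$. Hence a finite word of digits less than $N$ brings any point of $\mathcal Q$ as close as we wish to any other. For $i=1,2,\dots$ in turn, we write a word which leads close enough to $(\eta^i,9r_i^2/4)$, followed by the digit $N$. The resulting sequence satisfies $K_b=K$. \qed

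\subsection{Proof of Proposition \ref{prB}}
Let $\mathcal V$ be the set of the Lipschitz functions $V$ on $[0,1]$ such that $V(0)=0$ and $-2\le V'\le-1$. It is convex, compact for the uniform norm, and of infinite dimension. Let $\mathcal V_k$ be the set of the $V\in\mathcal V$ whose graph is the front of a problem as in the statement in which the dimensions, the degrees, the coefficients and the trajectories are bounded by $k$.

Consider two such problems with the same dimensions, with fronts given by $V$ and $\tilde V$, and with coefficients which differ by at most $\epsilon$. By the Gronwall lemma, their criteria differ by at most $\tau:=C_k\epsilon$ for each control. If $a\ge\tau$, the second problem has a value which is at least $(a-\tau,V(a)-\tau)$. Hence $\tilde V(a-\tau)\ge V(a)-\tau$, and $\tilde V(a)\ge V(a)-3\tau$. The last inequality also holds if $a<\tau$, because then $\tilde V(a)\ge-2\tau$ and $V(a)\le0$. By symmetry, $\|V-\tilde V\|_\infty\le3C_k\epsilon$.

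There are finitely many coefficients, so the closure of $\mathcal V_k$ has a finite upper box dimension. Every ball of $\mathcal V$ contains a homothetic copy of $\mathcal V$, and therefore simplices of all dimensions. So $\mathcal V_k$ is nowhere dense in $\mathcal V$, and $\bigcup_k\mathcal V_k\ne\mathcal V$ by the Baire theorem. \qed

\subsection{Proof of Theorem \ref{thF}}
We set $\alpha_{ij}:=-\log\rho_{ij}$ and $d:=\min_{i,j}\alpha_{ij}>0$. We use the variable
$$z=\big(c,\,y,\,(w_i,v_i,\psi_i)_{1\le i\le l},\,\omega\big)\in\R^{4l+4},$$
where $w_i$, $v_i$, $\omega$ are real and $\psi_i\in\R^2$. The variable $w_i$ will record the product of the ratios $\rho_{ij}$. The variables $v_i$ and $\psi_i$ will be adjoint to $w_i$ and $c$. The criteria are treated one at a time, so we omit the index $i$ where possible. The letter $C$ denotes constants which depend only on the mappings $\Gamma_j$ and on $m$.

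\smallskip\noindent
{\bf The reference solutions.} For $b\in\Sigma$ we set $a^b(s):=\alpha_{b(s)}\beta^*(s)\ge0$. Its integral over $I_k$ is $\alpha_{b_k}\ge d$. Hence
\begin{equation}\label{decay}
\int_s^\tau a^b\ge d(\tau-s-2)\qquad\text{when }0\le s\le\tau.
\end{equation}
With $\mathbf e_1:=(1,0)$, we define successively
\begin{align*}
w^b(s)&:=\exp\Big(ds-\int_0^sa^b\Big),\\
v^b(s)&:=\int_s^\infty\exp\Big(-\int_s^\tau a^b\Big)\,a^b(\tau)\,q_{b(\tau)}\,d\tau,\\
\varphi^b(s)&:=\alpha_{b(s)}\big(q_{b(s)}-v^b(s)\big),\qquad G^b:=w^b\varphi^b\,\beta'(c^*),\\
\psi^b(s)&:=\int_s^\infty e^{(s-\tau)(d+\Omega)}\,\mathbf e_1\,G^b(\tau)\,d\tau.
\end{align*}
These functions are bounded uniformly in $b$, and they satisfy
\begin{equation}\label{ref}
\dot w^b=(d-a^b)w^b,\qquad\dot v^b=-\varphi^b\beta^*,\qquad\dot\psi^b=(d+\Omega)\psi^b-G^b\mathbf e_1.
\end{equation}
Integrating stage by stage and using (\ref{kappa}), we obtain $v_i^b(0)=\kappa_i(b)$.

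Choose $\varrho$ such that $\varrho^2\ge1+|(c^*,y^b,(w^b_i,v^b_i,\psi^b_i)_i)|^2$ for all $b$ and $s$. Let $\omega^b\ge1$ be the function for which
$$z^b:=(c^*,y^b,(w^b_i,v^b_i,\psi^b_i)_i,\omega^b)$$
has the constant norm $\varrho$. By (\ref{ref}) and the observation which follows (\ref{exact}), the family $(z^b)_{b\in\Sigma}$ is regular.

\smallskip\noindent
{\bf The criteria.} We introduce the polynomials $S:=|z|^2-\varrho^2$ and
$$A:=\sum_j\alpha_jY_j,\quad B:=\sum_j\alpha_jq_jY_j,\quad\hat A:=\sum_j\alpha_jZ_j,\quad\hat B:=\sum_j\alpha_jq_jZ_j,$$
and the residuals
\begin{align*}
\mathfrak e^c&:=\dot c-\Omega c,&\mathfrak e^w&:=\dot w-(d-A)w,\\
\mathfrak e^v&:=\dot v-Av+B,&\mathfrak e^\psi&:=\dot\psi-(d+\Omega)\psi+w(\hat B-v\hat A)\,\mathbf e_1.
\end{align*}
Let $\mathfrak e:=(\mathfrak e^c,(\mathfrak e^w_i,\mathfrak e^v_i,\mathfrak e^\psi_i)_i,R,\dot R,S,\dot S)$, where $\dot R=\nabla R\cdot\dot z$ and $\dot S=\nabla S\cdot\dot z$. This is a polynomial mapping of $(z,\dot z)$ which is affine in $\dot z$. With $M:=4Nm+2$, we define
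\begin{align*}
P(z)&:=|c(0)-c^*(0)|^2+\sum_i(w_i(0)-1)^2+\int_0^\infty e^{-ds}(1+S^2)^M|\mathfrak e|^2\,ds,\\
\Phi_i(z)&:=\int_0^\infty e^{-ds}\big(B_iw_i-v_i\,\mathfrak e^w_i-\psi_i\cdot\mathfrak e^c\big)\,ds\\
&\qquad-v_i(0)(w_i(0)-1)-\psi_i(0)\cdot(c(0)-c^*(0)).
\end{align*}
By (\ref{exact}) and (\ref{ref}), we have
\begin{equation}\label{onK}
P(z^b)=0,\qquad\Phi_i(z^b)=v_i^b(0)=\kappa_i(b).
\end{equation}

Take an integer $D$ greater than $m$ times the degrees of these integrands in $(z,\dot z)$. Set $\nu:=d/D$, and fix $\varepsilon$ by Lemma \ref{lemT}(iii) for the family $(z^b)$. Through (\ref{chg}), $P$ and $\Phi_i$ become Bolza functionals of $(x,u)$ with polynomial data. The integrand of $P$ is convex in $u$ and that of $\Phi_i$ is affine in $u$.

\smallskip\noindent
{\bf The main estimate.} Let $z$ be associated with an arbitrary Lipschitz function $x$ such that $x(0)=0$. By Lemma \ref{lemT}, $P:=P(z)$ is finite and $e^{-ds}z(s)\to0$. We define the \emph{digits of $z$} as follows: $b_k$ is the smallest $j\in\{1,\dots,N\}$ which minimizes $|y-j\sigma|$ at the time $s=k+\frac12$. Our aim is to prove that $|\Phi_i(z)-\kappa_i(b)|\le CP$.

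For a function $\phi$ of $s$, we set $[\phi]_k:=\sup_{I_k}|\phi|$ and $\|\phi\|^2:=\sum_ke^{-dk}[\phi]_k^2$.

\begin{lemma}\label{lemL}
Let $\phi$ be a locally Lipschitz solution of a linear equation $\dot\phi=\Lambda(s)\phi+g$ with resolvent $X(s,\tau)$, and set $g_k:=\int_{I_k}|g|$.
\begin{itemize}
\item[(i)] If $|X(s,\tau)|\le C$ for $\tau\le s$, then $\|\phi\|^2\le C\big(|\phi(0)|^2+\sum_ke^{-dk}g_k^2\big)$.
\item[(ii)] If $|X(s,\tau)|\le Ce^{-d(\tau-s)}$ for $\tau\ge s$ and $e^{-ds}\phi(s)\to0$, then $\|\phi\|^2\le C\sum_ke^{-dk}g_k^2$.
\end{itemize}
\end{lemma}
\begin{proof}
We use the formula of variation of constants, from $0$ in case (i) and from $+\infty$ in case (ii). It gives respectively
$$[\phi]_k\le C\Big(|\phi(0)|+\sum_{j\le k}g_j\Big),\qquad[\phi]_k\le C\sum_{j\ge k}e^{-d(j-k)}g_j.$$
After multiplication by $e^{-dk/2}$, each of the two sums is at most $\sum_je^{-d|k-j|/2}\,e^{-dj/2}g_j$. We conclude because the convolution with a summable sequence is bounded on $\ell^2$.
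\end{proof}

Set $\pi_k:=\big(\int_{I_k}(1+S^2)^M|\mathfrak e|^2\big)^{1/2}$, so that $\int_{I_k}|\mathfrak e|\le\pi_k$ and $\sum_ke^{-dk}\pi_k^2\le e^dP$. The function $\phi=c-c^*$ solves $\dot\phi=\Omega\phi+\mathfrak e^c$. By Lemma \ref{lemL}(i), the numbers $E_k:=\pi_k+[c-c^*]_k$ satisfy
\begin{equation}\label{Ek}
\sum_ke^{-dk}E_k^2\le CP.
\end{equation}

We apply the inequality $[\phi]_k\le\int_{I_k}(|\phi|+|\dot\phi|)$ to $R$ and to $S(1+S^2)^{M/2}$. It gives $[R]_k\le2\pi_k$ and $[S]_k^{M+1}\le(M+2)\pi_k$. Since $|z|^2\le\varrho^2+|S|$, we obtain
$$(1+[z]_k)^M\le C(1+\pi_k).$$
We say that the stage $k$ is \emph{good} when $\pi_k\le1$, and \emph{bad} otherwise. We have proved the two following facts.
\begin{itemize}
\item[(G)] On a good stage, $|z|\le C$.
\item[(B)] On a bad stage, a polynomial in $z$ of degree at most $M$, whose coefficients are functions of $s$ bounded by $C$, is bounded by $C\pi_k$, and so by $C\pi_k^2$.
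\end{itemize}

\begin{lemma}\label{lemD}
On a good stage $k$, we have $|\Delta_{b_k}|\le CE_k$.
\end{lemma}
\begin{proof}
By (G), $|\sigma-\sigma^*|\le C_1E_k$ on $I_k$ for a constant $C_1$. Let $C_2:=\max(2C_1,4^{N+1})$ and
$$I':=\{s\in I_k:\sigma^*(s)^N>C_2E_k\}.$$
This set is empty or it is an interval which contains $k+\frac12$. On $I_k\setminus I'$ we have $\sigma^N\le(\sigma^*)^N+CE_k\le CE_k$, and the assertion follows from (G).

On $I'$ we have $\sigma^*\ge(\sigma^*)^N>2C_1E_k$, and so $\sigma\ge\sigma^*/2>0$. In the product $R/\sigma^N=\prod_j(y/\sigma-j)$, all the factors except the smallest one have an absolute value at least $\frac12$. Therefore
$$\dist\big(y/\sigma,\{1,\dots,N\}\big)\le\frac{2^{N-1}|R|}{\sigma^N}\le\frac{4^NE_k}{(\sigma^*)^N}\le\frac14.$$
By continuity, the integer nearest to $y/\sigma$ is constant on $I'$, and it equals $b_k$ at $k+\frac12$. Hence $|\Delta_{b_k}|=\sigma^{N+1}|y/\sigma-b_k|\le2^{N-1}\sigma|R|\le CE_k$ on $I'$.
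\end{proof}

\begin{lemma}\label{lemS}
We have $\|w-w^b\|^2+\|v-v^b\|^2+\|\psi-\psi^b\|^2\le CP$.
\end{lemma}
\begin{proof}
By (\ref{herm}), (G) and Lemma \ref{lemD}, on a good stage we have
\begin{equation}\label{coef}
|Y_j-\delta_{jb_k}\beta^*|+|Z_j-\delta_{jb_k}\beta'(c^*)|\le CE_k.
\end{equation}
By (\ref{ref}), the three differences solve linear equations $\dot\phi=\Lambda\phi+g$ with the following data:
$$
\begin{array}{lll}
\phi=w-w^b,&\Lambda=d-a^b,&g=\mathfrak e^w-(A-a^b)w,\\[1mm]
\phi=v-v^b,&\Lambda=a^b,&g=\mathfrak e^v+(A-a^b)v-(B-a^bq_{b(s)}),\\[1mm]
\phi=\psi-\psi^b,&\Lambda=d+\Omega,&g=\mathfrak e^\psi-\big(w(\hat B-v\hat A)-G^b\big)\mathbf e_1.
\end{array}
$$
In the first two lines we have $g_k\le CE_k$. This follows from (\ref{coef}) and (G) on the good stages, and from (B) on the bad ones. By (\ref{decay}), Lemma \ref{lemL}(i) applies to the first line and Lemma \ref{lemL}(ii) to the second. With (\ref{Ek}) and $(w(0)-1)^2\le P$, this gives the bounds on $w-w^b$ and $v-v^b$.

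In the third line, the same argument gives $g_k\le C(E_k+[w-w^b]_k+[v-v^b]_k)$. Since $\Omega$ is skew-symmetric, Lemma \ref{lemL}(ii) applies and gives the last bound.
\end{proof}

\begin{lemma}\label{lemM}
There exists a constant $C_0$, independent of $x$, such that $|\Phi_i(z)-\kappa_i(b)|\le C_0P(z)$ for all $i$.
\end{lemma}
\begin{proof}
Let $\Phi^b$ be the number obtained by replacing $(v,\psi)$ with $(v^b,\psi^b)$ in the definition of $\Phi(z)$. By the Cauchy--Schwarz inequality and Lemma \ref{lemS},
\begin{equation}\label{swap}
|\Phi(z)-\Phi^b|\le C\big(\|v-v^b\|+\|\psi-\psi^b\|\big)P^{1/2}\le CP.
\end{equation}
We now integrate by parts, using (\ref{ref}), the skew-symmetry of $\Omega$ and $e^{-ds}z(s)\to0$. We obtain
\begin{align*}
-v^b(0)w(0)-\int_0^\infty e^{-ds}v^b\,\mathfrak e^w\,ds&=-\int_0^\infty e^{-ds}\,w\,(\varphi^b\beta^*+v^bA)\,ds,\\
-\psi^b(0)\cdot(c(0)-c^*(0))-\int_0^\infty e^{-ds}\psi^b\cdot\mathfrak e^c\,ds&=-\int_0^\infty e^{-ds}\,G^b\,(c_1-c_1^*)\,ds.
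\end{align*}
Consequently $\Phi^b=v^b(0)+\int_0^\infty e^{-ds}\Psi\,ds$, where
\begin{align*}
\Psi&:=w\,(B-v^bA-\varphi^b\beta^*)-G^b(c_1-c_1^*)\\
&\phantom{:}=w\sum_j\alpha_j(q_j-v^b)\big(Y_j-\delta_{j\,b(s)}\beta(c)\big)\\
&\qquad+w\,\varphi^b\big(\beta(c)-\beta(c^*)-\beta'(c^*)(c_1-c_1^*)\big)\\
&\qquad+(w-w^b)\,\varphi^b\,\beta'(c^*)\,(c_1-c_1^*).
\end{align*}
On a good stage, the first term is bounded by $CE_k^2$, by (\ref{herm}) and Lemma \ref{lemD}. The second is bounded by $CE_k^2$, by the Taylor formula. The third is bounded by $C[w-w^b]_kE_k$. On a bad stage, $|\Psi|\le C\pi_k^2$ by (B). So in all cases
$$[\Psi]_k\le C\big(E_k^2+[w-w^b]_k^2\big).$$
By (\ref{Ek}) and Lemma \ref{lemS}, $|\Phi^b-v^b(0)|\le CP$. We conclude with (\ref{swap}) and $v_i^b(0)=\kappa_i(b)$.
\end{proof}

\noindent
{\bf End of the proof.} We define the criteria of $(\mathcal B_0)$ by
$$J_i:=\Phi_i-(C_0+1)P.$$
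Their integrands are concave in $u$. By Lemma \ref{lemM}, every process with digits $b$ satisfies
\begin{equation}\label{upper}
\kappa_i(b)-(2C_0+1)P\le J_i(x,u)\le\kappa_i(b)-P\qquad(1\le i\le l).
\end{equation}
Let $\mathcal E$ be the set of the admissible processes such that $P=0$. Assertions (i) and (ii) follow from (\ref{upper}), (\ref{onK}) and $K=\kappa(\Sigma)$, and the front is $\Max K$ by (\ref{sand}).

If $P=0$, then $c=c^*$ and $R=0$, so $y=y^b$. By Lemma \ref{lemS} and $S=0$, the function $z$ equals $z^b$ up to the sign of $\omega$. This sign is constant, since $\omega^b\ge1$. Hence the controls of the processes of $\mathcal E$ are of class $C^r$.

To prove (iii), let $(\overline x,\overline u)\in\mathcal E$ have the digits $b$, and let $\tau\in\,]0,1[$ and $\zeta\in U$. Let $u_\lambda$ be equal to $\zeta$ on $[\tau,\tau+\lambda[$ and to $\overline u$ elsewhere. Its trajectory $x_\lambda$ equals $\overline x$ on $[0,\tau]$ and converges uniformly to $\overline x$ as $\lambda\to0+$. The associated functions of $s$ therefore converge uniformly on $[0,+\infty[$. Along $\overline x$ we have $\sigma=1$ and $y=b_k$ at $s=k+\frac12$. So $x_\lambda$ has the digits $b$ when $\lambda$ is small, and (\ref{upper}) gives
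$$J_i(x_\lambda,u_\lambda)\le\kappa_i(b)=J_i(\overline x,\overline u).$$
Set $p_i(t):=\nabla g_i^0(\overline x(1))+\int_t^1\nabla_xf_i^0(t',\overline x(t'),\overline u(t'))\,dt'$. Taking the right derivative at $\lambda=0$, we obtain
$$f_i^0(\tau,\overline x(\tau),\zeta)-f_i^0(\tau,\overline x(\tau),\overline u(\tau))+p_i(\tau)\cdot(\zeta-\overline u(\tau))\le0.$$
By continuity this holds for all $\tau\in[0,1]$. For any $\theta\in\R^l_+$, the function $p:=\sum_i\theta_ip_i$ then satisfies (TC), (AE) and (MP). \qed

\section{Proof of the results on the Pontryagin weights}
\subsection{Proof of Theorem \ref{thS}}
Let $F$ be the continuous function on $[0,1]$ such that
$$F(a/2)=\tfrac13F(a),\qquad F((1+a)/2)=\tfrac13+\tfrac23F(a).$$
It is strictly increasing and $F'=0$ almost everywhere \cite{Sa}. The graph $K$ of $V:=-F$ satisfies (SA) with
$$\Gamma_1(\eta)=\Big(\frac{\eta_1}2,\frac{\eta_2}3\Big),\qquad\Gamma_2(\eta)=\Big(\frac{\eta_1+1}2,\frac{2\eta_2-1}3\Big),$$
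and $\Max K=K$. Theorem \ref{thF} gives (i) and (iii).

The function $V$ maps the set $\{V'=0\}$, which has full measure, onto a null set. Hence $V^{-1}$ maps a set of full measure onto a null set, and its derivative also vanishes almost everywhere. If $0<a<1$ and $(a,V(a))$ is proper, then neither $V$ at $a$ nor $V^{-1}$ at $V(a)$ has a zero derivative. So both projections of the set of the proper values are null. On a continuous monotone curve, the length of a subset is at most the sum of the outer measures of its two projections. This proves (ii). \qed

\subsection{Proof of Theorem \ref{thZ}}
In this proof we index the sequences by $k\ge1$ and we use the digits $0$ and $1$. We set
$$a(b):=\sum_{k\ge1}b_k2^{-k},\qquad Q(b):=\sum_{k\ge1}b_k16^{-k}.$$
The set $K$ of the points $(a(b),-Q(b))$ satisfies (SA), with the mappings $\eta\mapsto((\eta_1+j)/2,(\eta_2-j)/16)$ for $j=0,1$. Let $J_1^K$ and $J_2^K$ be the criteria given by Theorem \ref{thF}. We add a thirteenth coordinate, with $x_{13}'=u_{13}\in[-1,1]$, and we set
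$$J_1:=J_1^K+\delta\xi,\qquad J_2:=J_2^K-\xi^2,\qquad\text{where }\xi:=x_{13}(1).$$
By (\ref{sand}), the Pareto front is the front of the compact set
$$\tilde K:=\{(a(b)+\delta\xi,\,-Q(b)-\xi^2):\ b\text{ a binary sequence},\ |\xi|\le1\}.$$
For $a\in[0,1+\delta]$, let $V(a):=\max\{\eta_2:\eta\in\tilde K,\ \eta_1\ge a\}$.

\smallskip\noindent
{\bf Proof of (i).} Let $0\le a'<a$, and let $(b,\xi)$ realize $V(a)$. Then $\xi\ge0$, since otherwise $(b,0)$ would do better. If $\xi>0$, we decrease it slightly. If $\xi=0$, then $b\ne0$. In this case, if $b$ has infinitely many digits $1$, we replace a distant one by $0$. Otherwise we replace the tail $1000\dots$ by $0111\dots$. In all cases $\eta_2$ increases strictly and $\eta_1$ remains at least $a'$. So $V$ is strictly decreasing.

It follows that the maximum $V(a)$ is attained only with $\eta_1=a$, and that $(a,V(a))\in\Max\tilde K$. Conversely, $(0,0)\in\tilde K$ and $\eta_2\le0$ on $\tilde K$. So a point of $\Max\tilde K$ satisfies $\eta_1\ge0$, and then $\eta_2=V(\eta_1)$. The front is therefore the graph of $V$.

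Next we show that
\begin{equation}\label{Vf}
V(a)=-\min_b\Big(Q(b)+\delta^{-2}\big(a-a(b)\big)_+^2\Big).
\end{equation}
By the definition of $V$, this is true when the minimum is restricted to the sequences such that $a-a(b)\le\delta$. The sequence $\mathbf 1=111\dots$ is one of them, so it suffices to see that it does at least as well as any $b$ with $a-a(b)>\delta$. If $a\le1$, the cost of $b$ exceeds $1$, while that of $\mathbf 1$ is $1/15$. If $a>1$, set $\tau:=1-a(b)$. Then $Q(\mathbf 1)-Q(b)\le\tau$, while $\delta^{-2}((a-1+\tau)^2-(a-1)^2)\ge\tau/\delta\ge\tau$. This proves (\ref{Vf}). The functions of $a$ in (\ref{Vf}) are uniformly Lipschitz on $[0,1+\delta]$, so $V$ is Lipschitz.

\smallskip\noindent
{\bf Proof of (ii).} Let
$$G:=\{a\in[0,1]:\ \dist(a,2^{-k}\Z)\ge2\delta\,4^{-k}\text{ for all }k\ge1\}.$$
This set is compact, and the measure of $[0,1]\setminus G$ is at most $\sum_{k\ge1}2^k\cdot4\delta\,4^{-k}=4\delta$.

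Let $(x,u)$ be a Pareto optimal solution with $J_1(x,u)=a\in G$, and let $b$ be the binary expansion of $a$. By Theorem \ref{thF}(i) and (ii), $(J_1^K,J_2^K)=(a(b'),-Q(b'))$ for some sequence $b'$. Moreover $\xi\ge0$, since otherwise replacing $u_{13}$ by $0$ would improve both criteria.

Suppose that $\xi>0$. Then $a(b')=a-\delta\xi<a$. At the first index $k$ where $b$ and $b'$ differ, we thus have $b_k=1$ and $b'_k=0$. The point $\sum_{j\le k}b_j2^{-j}$ of $2^{-k}\Z$ lies between $a(b')$ and $a$. Since $a\in G$, we get $\xi\ge2\cdot4^{-k}$, and
$$\xi^2\ge4\cdot16^{-k}>\tfrac{16}{15}\,16^{-k}\ge Q(b)-Q(b').$$
Hence $J_2(x,u)=-Q(b')-\xi^2<-Q(b)\le V(a)$, which is a contradiction. Therefore $\xi=0$.

Let $\theta$ be a Pontryagin weight of $(x,u)$. By (TC) and (AE), the last coordinate of the adjoint function is the constant $\theta_1\delta-2\theta_2\xi=\theta_1\delta$. If $\theta_1>0$, then (MP) forces $u_{13}=1$ on $[0,1]$, and so $\xi=1$. This is impossible, and therefore $\theta_1=0$. \qed

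\end{document}
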